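# A SHORT PROOF OF THE STATISTICAL RECOVERY GUARANTEE FOR KRONECKER SENSING MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaplan, Pohl and Lee showed that Kronecker products of StRIP-able matrices are StRIP-able. For an $\eta$-StRIP-able $\mathbf A\in\mathbb C^{m\times N}$ with $\eta>1$, they concluded that $\overline{\mathbf A}\otimes\mathbf A$ determines a uniformly random $k$-sparse unit vector with high probability once $m^2\gtrsim k\log N$. We give short, self-contained proofs of both results. The first needs no computation in coordinates. The second needs only a Gaussian integral and a scalar estimate for Gram–Schmidt orthogonalization. One exponent in the published failure probability is too large. We give a counterexample to it, and prove the bound with the exponent that the original derivation yields.

***Index Terms*—** Compressive sensing, Kronecker product, statistical RIP, tight frames

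## 1. INTRODUCTION

Suppose that a sparse matrix $\mathbf X\in\mathbb C^{N\times N}$ is observed only through $\mathbf Y=\mathbf A\mathbf X\mathbf A^*$, where $\mathbf A\in\mathbb C^{m\times N}$. This happens, for instance, when a covariance matrix is estimated from compressed samples. In vector form, the observation reads

$$\operatorname{vec}(\mathbf Y)=\mathbf C\operatorname{vec}(\mathbf X),\qquad \mathbf C=\overline{\mathbf A}\otimes\mathbf A .$$

One would like a deterministic $\mathbf A$ for which the number $m^2$ of measurements is proportional to the sparsity $k$, up to a logarithm.

Kaplan, Pohl and Lee [1] approach this problem in two steps. They prove that the *StRIP-able* matrices of Calderbank, Howard and Jafarpour [2] are closed under Kronecker products [1, Thm. 3]. Then they invoke [2, Thm. 8] to obtain their recovery guarantee [1, Cors. 5, 6]. Most of the work lies in that cited theorem, whose proof develops a McDiarmid inequality for sampling without replacement and then treats isometry and uniqueness in turn.

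The second step needs two repairs. First, the hypothesis of [2, Thm. 8] contains an exponent $1/\eta$ which is missing from its quotation in [1]. Applied to $\mathbf C$, the theorem requires $m^\eta\gtrsim k\log N$, so it does not give linear scaling when $\eta$ is near $1$. Second, the term $m^{2\eta}$ in the failure probability [1, Eq. (5)] should be $(m^2)^{\eta/2}=m^\eta$.

Uniqueness with linear scaling can also be reached by another known route. Jokar and Mehrmann [3] determined the coherence of a Kronecker product, and Tropp [4, Prop. 2] gave a uniqueness theorem for random sparse signals in incoherent tight frames, with polynomially small failure probability. That theorem rests on norm bounds for random submatrices. These are proved by decoupling, followed by the noncommutative Khintchine inequality [5] or, in the simplified treatment [6], the matrix Chernoff inequality.

Our proof uses none of these tools. It rests on two observations:

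- The random coefficients alone give near-isometry, on *every* support.
- Uniqueness needs no bound on singular values. It suffices to follow one number per column, namely its distance from the span of the columns drawn so far.

Sec. 2 fixes the definitions, and Sec. 3 proves the product theorem. Sec. 4 proves the recovery guarantee under the condition $m^2\gtrsim k\log N$ stated in [1]. Sec. 5 shows that the printed exponent $m^{2\eta}$ is false.

## 2. NOTATION AND STATISTICAL RIP

**Notation** We write $\mathbf 1$ for an all-ones vector, $\boldsymbol u\circ\boldsymbol v$ for the entrywise product, and $\operatorname{av}(\boldsymbol u)$ for the average of the entries of $\boldsymbol u$. Let $\mathbf C$ have unit columns $\boldsymbol c_j$. Its coherence is $\mu(\mathbf C)=\max_{i\ne j}|\langle \boldsymbol c_i,\boldsymbol c_j\rangle|$, and $\mathbf C_S$ is its restriction to the columns in $S$.

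**Signal model** We use the model of [1, Def. 2]. A *random $k$-sparse vector* $\boldsymbol x\in\mathbb C^L$ has a uniformly chosen support $S$ of size $k\ge1$, and given $S$ it is uniform on the unit sphere of $\mathbb C^S$. As in that definition, no Hermitian or positivity constraint is imposed.

**Definition 1:** *A matrix $\mathbf C$ with unit columns has $(k,\delta,\epsilon)$-UStRIP if, with probability greater than $1-\epsilon$, a random $k$-sparse $\boldsymbol x$ satisfies both of the following.*

(I) $\big|\,\|\mathbf C\boldsymbol x\|^2-1\big|\le\delta$.

(U) *No other $k$-sparse vector has the image $\mathbf C\boldsymbol x$.*

The distortion is taken in the usual range $0<\delta\le1$.

**Definition 2:** *Let $\mathbf\Phi\in\mathbb C^{m\times N}$ have unimodular entries and, as in [2], distinct columns $\boldsymbol\varphi_j$. For $\eta>0$, the matrix $\mathbf A=\mathbf\Phi/\sqrt m$ is $\eta$-StRIP-able if:*

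(St1) *the rows of $\mathbf\Phi$, together with $\mathbf 1$, form an orthogonal system;*

(St2) *the columns form a group under $\circ$, with identity $\boldsymbol\varphi_1=\mathbf 1$;*

(St3) *$|\operatorname{av}(\boldsymbol\varphi_j)|\le m^{-\eta/2}$ for $j\neq1$.*

These are the conditions of [1, Def. 3], because a row sums to zero exactly when it is orthogonal to $\mathbf 1$.

*Remark 1:* Such a matrix satisfies

$$N>m,\qquad \mathbf A\mathbf A^*=\tfrac Nm\mathbf I,\qquad \mu(\mathbf A)\le m^{-\eta/2}. \tag{1}$$

The first two properties follow from (St1). For the third, the inner product of two different columns of $\mathbf A$ is the average of $\boldsymbol\varphi_i\circ\boldsymbol\varphi_j^{-1}$, which is a column of $\mathbf\Phi$ other than $\mathbf 1$.

## 3. KRONECKER PRODUCTS OF STRIP-ABLE MATRICES

The following is [1, Thm. 3], with its two cases written as one formula. The assumption $n,m\ge2$ is implicit there, since otherwise $\eta_C$ is zero or undefined.

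**Theorem 1:** *Let $\mathbf A\in\mathbb C^{n\times N}$ be $\eta_A$-StRIP-able and $\mathbf B\in\mathbb C^{m\times M}$ be $\eta_B$-StRIP-able, with $n,m\ge2$. Then $\overline{\mathbf A}$ is $\eta_A$-StRIP-able, and $\mathbf A\otimes\mathbf B$ is $\eta_C$-StRIP-able with*

$$\eta_C=\frac{\min\{\eta_A\ln n,\ \eta_B\ln m\}}{\ln(nm)} .$$

*Proof:* Conjugation preserves orthogonality, products and moduli, which gives the first claim.

Put $\mathbf\Phi=\sqrt n\,\mathbf A$ and $\mathbf\Psi=\sqrt m\,\mathbf B$. The tensor product of their two orthogonal systems in (St1) is an orthogonal system. It contains $\mathbf 1\otimes\mathbf 1$ and the rows of $\mathbf\Phi\otimes\mathbf\Psi$, so (St1) holds. The columns of $\mathbf\Phi\otimes\mathbf\Psi$ are the image of the group homomorphism $(\boldsymbol\varphi,\boldsymbol\psi)\mapsto\boldsymbol\varphi\otimes\boldsymbol\psi$, so (St2) holds. All averages have modulus at most $1$, so for $(\boldsymbol\varphi,\boldsymbol\psi)\ne(\mathbf 1,\mathbf 1)$,

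$$|\operatorname{av}(\boldsymbol\varphi\otimes\boldsymbol\psi)|=|\operatorname{av}(\boldsymbol\varphi)|\,|\operatorname{av}(\boldsymbol\psi)|\le\max\{n^{-\eta_A/2},m^{-\eta_B/2}\}=(nm)^{-\eta_C/2}.$$

This is (St3). As the bound is below $1$, the homomorphism has trivial kernel, and the columns are distinct. ∎

The multiplicativity used here also underlies the calculations in [1] and the coherence formula in [3]. Adjoining $\mathbf 1$ to the rows and working with averages removes the double sums and the case distinction.

**Corollary 2:** *If $\mathbf A$ is $\eta$-StRIP-able with at least two rows, then $\overline{\mathbf A}\otimes\mathbf A$ is $(\eta/2)$-StRIP-able.*

## 4. A DIRECT PROOF OF THE RECOVERY GUARANTEE

We begin with (I), using the standard comparison of the sphere with a Gaussian vector.

**Lemma 1:** *If $\mathbf C$ has unit columns and coherence at most $\mu>0$, then* (I) *fails with probability less than $3e^{-\delta/(2\mu)}$.*

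*Proof:* Fix $S$ and let $\mathbf H=\mathbf C_S^*\mathbf C_S-\mathbf I$. Its eigenvalues satisfy $\sum\lambda_i=0$ and $\sum\lambda_i^2\le k^2\mu^2$. Write $\boldsymbol x=\boldsymbol g/\|\boldsymbol g\|$, where $\boldsymbol g$ is a standard complex Gaussian vector in $\mathbb C^S$. Then $\|\boldsymbol g\|^2$ has mean $k$ and is independent of $\boldsymbol x$. For $s=\pm1/(2k\mu)$, Jensen's inequality gives

$$\mathbb E\,e^{sk\,\boldsymbol x^*\mathbf H\boldsymbol x}\le\mathbb E\,e^{s\,\boldsymbol g^*\mathbf H\boldsymbol g}=\prod_i\frac1{1-s\lambda_i}\le e^{\sum_i(s\lambda_i+s^2\lambda_i^2)}\le e^{1/4},$$

where we used $|s\lambda_i|\le1/2$. Apply Markov's inequality for both signs, and note that $2e^{1/4}<3$. ∎

Call $S$ *isolated* if the columns of $\mathbf C_S$ are linearly independent and their span $V_S$ contains no other column of $\mathbf C$. The next remark is the genericity argument of Candès and Romberg and of Tropp (see [4]), which is also used in [2].

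*Remark 2:* If $S$ is isolated, then (U) holds almost surely. Indeed, let $T\ne S$ have size $k$. If $V_T$ contained $V_S$, the two spaces would be equal by dimension, and $V_S$ would contain a column indexed by $T\setminus S$. So $V_T\cap V_S$ is a proper subspace of $V_S$, and $\mathbf C\boldsymbol x$ almost surely avoids these finitely many subspaces. Every $k$-sparse preimage is then supported in $S$, and $\mathbf C_S$ is injective.

The following lemma replaces the norm bounds for random submatrices. Its exponential potential is the usual Chernoff device. Stopped martingales have been used before to analyze random elimination, in matrix form, by Kyng and Sachdeva [7].

**Lemma 2:** *Let $\mathbf C\in\mathbb C^{d\times L}$ have unit columns, $\mathbf C\mathbf C^*=\frac Ld\mathbf I$, and coherence at most $\theta\in(0,\frac12]$. If*

$$k\le\frac L{250}\qquad\text{and}\qquad k\Big(\frac1d-\frac1L\Big)\le\frac{\theta}{250}, \tag{2}$$

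*then a uniformly random $k$-set $S$ is isolated with probability at least $1-Le^{-1/(4\theta)}$.*

*Proof:* Draw the elements of $S$ one at a time, and call an index *free* until it is drawn. Let $\mathbf P$ be the orthogonal projection onto the span of the columns drawn so far, and put $\mathbf Q=\mathbf I-\mathbf P$ and $p_j=\|\mathbf P\boldsymbol c_j\|^2$. *Halt* as soon as $p_j>\theta$ for some free $j$. If none of the $k$ draws causes a halt, no free column ever lies in the current span, so $S$ is isolated.

Suppose that $t<k$ draws have been made without halting, and let $i\ne j$ be free. By the Gram–Schmidt formula, drawing $i$ increases $p_j$ by

$$\Delta_{ij}=\frac{|\langle \boldsymbol c_i,\mathbf Q\boldsymbol c_j\rangle|^2}{1-p_i}\le2\,|\langle \boldsymbol c_i,\mathbf Q\boldsymbol c_j\rangle|^2 .$$

Coherence bounds each increment. We have $|\langle \boldsymbol c_i,\mathbf Q\boldsymbol c_j\rangle|\le\theta+\sqrt{p_ip_j}\le2\theta$, so $\Delta_{ij}\le8\theta^2$.

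Tightness bounds their sum. With $q=\|\mathbf Q\boldsymbol c_j\|^2\in[1-\theta,1]$, it gives, together with (2),

$$\sum_{i\ne j\text{ free}}\Delta_{ij}\le2\Big(\frac Ld\,q-q^2\Big)\le2\Big(\frac Ld-1+\theta\Big)\le\frac{4\theta L}{250k}.$$

Now let $W=\sum_{j\text{ free}}e^{p_j/(2\theta^2)}$, and keep $W$ constant after a halt. The next index is uniform among $L-t\ge L/2$ free ones, and $e^u\le1+14u$ on $[0,4]$. So the next draw multiplies the $j$-th term of $W$, in conditional expectation, by

$$\frac1{L-t}\sum_{i\ne j\text{ free}}e^{\Delta_{ij}/(2\theta^2)}\le1+\frac2L\cdot\frac{14}{2\theta^2}\cdot\frac{4\theta L}{250k}\le e^{1/(4k\theta)} .$$

Initially $W=L$, so $\mathbb E\,W\le Le^{1/(4\theta)}$ after $k$ steps. A halt forces $W\ge e^{1/(2\theta)}$, and Markov's inequality finishes the proof. ∎

It remains to insert the parameters of the Kronecker matrix.

**Theorem 3:** *There is an absolute constant $c_0$ with the following property. Let $\mathbf A\in\mathbb C^{m\times N}$ be $\eta$-StRIP-able with $\eta>1$, let $0<\delta\le1$, and assume*

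$$m^2\ge c_0\,(2k\ln N)/\delta^2 . \tag{3}$$

*Then the probability $p$ that* (I) *or* (U) *fails for $\mathbf C=\overline{\mathbf A}\otimes\mathbf A$ satisfies*

$$p\le3e^{-\delta\sqrt m/2}+N^{-2}\qquad\text{and}\qquad p<4\exp\Big(-\frac{\delta^2m^\eta}{8k}\Big). \tag{4}$$

*In particular, if $k<1+(N^2-1)\delta$, then $\mathbf C$ has $(k,\delta,2\epsilon)$-UStRIP with*

$$\epsilon=2\exp\left(-\Big(\delta-\frac{k-1}{N^2-1}\Big)^2\frac{m^{\eta}}{8k}\right). \tag{5}$$

*Proof:* We take $c_0=10^{12}$, without trying to optimize it. Since $N\ge2$, condition (3) gives $m\ge10^6$ and $k\le N^2/250$. Put

$$\mu=m^{-\eta/2},\qquad\theta=\max\{\mu,\ 500k\mu^2/m\}.$$

By Corollary 2 and (1), $\mathbf C$ is a tight frame with $d=m^2$, $L=N^2$ and coherence at most $\mu$.

We need two standard facts about the columns $\boldsymbol a_j$ of $\mathbf A$. First, $N/m=\sum_j|\langle \boldsymbol a_1,\boldsymbol a_j\rangle|^2\le1+N\mu^2$. Hence $m^{-2}-N^{-2}\le2\mu^2/m$, and (2) holds.

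Second, $N\le m^2$ by the orthoplex argument [8]. The traceless Hermitian matrices $\boldsymbol a_j\boldsymbol a_j^*-\mathbf I/m$ lie in a real space of dimension $m^2-1$ and have pairwise inner products at most $\mu^2-1/m<0$. A real space of dimension $D$ contains at most $D+1$ vectors with pairwise negative inner products.

From $\mu^2\le1/m$, $N\le m^2$, $m\ge10^6$ and (3), we get

$$1/\theta\ge\min\{\sqrt m,\ m^2/(500k)\}\ge16\ln N .$$

Thus $\theta\le1/2$ and $N^2\le e^{1/(8\theta)}$. The two lemmas and Remark 2 now give

$$p<3e^{-\delta/(2\mu)}+e^{-1/(8\theta)}, \tag{6}$$

which implies the first bound in (4).

For the second bound, let $r=\delta^2/(8k\mu^2)$. If $k\mu<\delta$, Gershgorin's theorem places the Gram eigenvalues of any $k+1$ columns in $(1-\delta,1+\delta)$. Then (I) always holds and every $S$ is isolated, so $p=0$. If $k\mu\ge\delta$, then $r\le\delta/(8\mu)$. Also $r\le m/(4000k\mu^2)$, because $m\ge500$. So $r$ is at most both $\delta/(2\mu)$ and $1/(8\theta)$, and (6) gives $p<4e^{-r}$.

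Finally, $4e^{-r}\le2\epsilon$ whenever $k<1+(N^2-1)\delta$. ∎

The last assertion is [1, Cor. 5] with the corrected exponent. The linear scaling comes from the first bound in (4), which tends to zero for fixed $\delta$ as $m\to\infty$, throughout the range (3).

Explicit examples are the harmonic frames of difference sets [9], which are used in [1, Cor. 6]. A set $\mathcal K\subset\mathbb Z_N$ of size $m$ is an *$(N,m,\rho)$-difference set* if each nonzero residue equals $a-b$ for exactly $\rho$ pairs $(a,b)\in\mathcal K^2$.

**Corollary 4:** *Let $\mathcal K$ be an $(N,m,\rho)$-difference set with $2\le m<N$, and let $\omega=e^{2\pi\mathrm i/N}$. For $0<\delta\le1$ and $k$ satisfying* (3)*, the conclusions of Theorem 3 hold for $\mathbf A=m^{-1/2}[\omega^{aj}]_{a\in\mathcal K,\,j\in\mathbb Z_N}$, with $\eta=2-\ln(m-\rho)/\ln m$.*

*Proof:* Translating $\mathcal K$ multiplies the columns by unimodular constants, which does not change $p$. So assume $0\notin\mathcal K$. Then (St1) is the orthogonality of characters, and (St2) is clear. For $j\ne0$,

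$$\Big|\sum_{a\in\mathcal K}\omega^{aj}\Big|^2=m+\rho\sum_{b\ne0}\omega^{bj}=m-\rho=m^{2-\eta}.$$

This gives (St3) and shows that the columns are distinct. Since $\rho(N-1)=m(m-1)$, we have $1\le\rho<m$, so $\eta$ is well defined and exceeds $1$. ∎

## 5. A COUNTEREXAMPLE TO THE PRINTED EXPONENT

In [1, Cors. 5, 6], formula (5) appears with $m^{2\eta}$ in place of $m^\eta$. That version fails for every choice of the constant in (3).

Take the difference set $\mathcal K=\mathbb Z_N\setminus\{0\}$, for which $m=N-1$ and $\eta=2$. Let $k=N$ and $\delta=1/2$. All hypotheses hold for large $N$.

The rows of $\mathbf A$ sum to zero, so the $N$-sparse vector $\boldsymbol v=\boldsymbol e_1\otimes\mathbf 1$ lies in the kernel of $\mathbf C$. With probability $\binom{N^2}{N}^{-1}\ge e^{-2N\ln N}$, the signal $\boldsymbol x$ has the same support as $\boldsymbol v$. In that event $\boldsymbol x+\boldsymbol v$ is a second $k$-sparse preimage, so (U) fails. The printed formula would bound the failure probability by $e^{-(1/32+o(1))N^3}$, which is smaller than $e^{-2N\ln N}$ for large $N$.

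## 6. REFERENCES

[1] A. Kaplan, V. Pohl, and D. G. Lee, "On compressive sensing of sparse covariance matrices using deterministic sensing matrices," in *Proc. IEEE ICASSP*, 2018, pp. 4019–4023.

[2] R. Calderbank, S. Howard, and S. Jafarpour, "Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 358–374, 2010. Theorem 8 is cited as stated in arXiv:0910.1943.

[3] S. Jokar and V. Mehrmann, "Sparse representation of solutions of Kronecker product systems," arXiv:0902.4587, 2009.

[4] J. A. Tropp, "The sparsity gap: Uncertainty principles proportional to dimension," arXiv:1003.0415, 2010.

[5] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 1271–1274, 2008.

[6] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," arXiv:1103.3063, 2011.

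[7] R. Kyng and S. Sachdeva, "Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple," in *Proc. IEEE FOCS*, 2016.

[8] J. H. Conway, R. H. Hardin, and N. J. A. Sloane, "Packing lines, planes, etc.: Packings in Grassmannian spaces," *Experiment. Math.*, vol. 5, no. 2, pp. 139–159, 1996.

[9] P. Xia, S. Zhou, and G. B. Giannakis, "Achieving the Welch bound with difference sets," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, pp. 1900–1907, 2005.
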